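# Nonasymptotic A Posteriori Error Bounds for Joint Matrix Triangularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate joint triangularization recovers the common eigenstructure of $N$ jointly diagonalizable real $d\times d$ matrices from noisy observations. Colombo and Vlassis showed that the distance $\alpha$ from a candidate triangularizer to an exact one is at most $\beta+O(\alpha^2)$, where $\beta$ is observable and the remainder is unspecified. We prove that $\alpha\le\beta/(1-25\hat\kappa^2\beta)$ whenever the denominator is positive. The number $\hat\kappa$ is computed from the data by a semidefinite program and never exceeds the condition number of the joint eigenvectors. The bound has no further dependence on $d$, $N$, or the norms of the matrices, and both its leading constant and the exponent of $\hat\kappa$ are optimal. For independent zero-mean noise we obtain a sharper bound that improves with $N$ and holds for all candidates simultaneously. At unit separation and small noise level $\sigma$ it yields the rate $\sigma\sqrt{d/N}+\sigma^2$, which we show to be minimax optimal.

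## 1 Introduction

Several methods for tensor decomposition and latent variable estimation require the common eigenstructure of a family of matrices that is known only approximately. We study the model of Colombo and Vlassis [4], in which one observes

$$\hat M_n=M_n+\sigma R_n,\qquad M_n=V\Lambda_nV^{-1},\qquad \|R_n\|\le1,\qquad n=1,\dots,N. \tag{1}$$

All matrices are real and $d\times d$ with $d\ge2$, the $\Lambda_n$ are diagonal, and $\|\cdot\|$ is the Frobenius norm. An *exact triangularizer* is an orthogonal $U_\circ$ that makes every $U_\circ^\top M_nU_\circ$ upper triangular. It is usually estimated by a local search for a minimum of

$$\mathcal L(U)=\frac1N\sum_{n=1}^N\|\mathrm{low}(U^\top\hat M_nU)\|^2,\qquad U\in\mathbb O(d),$$

where $\mathrm{low}$ extracts the strictly lower triangular part. The error of a candidate $U$ is its geodesic distance to the set of exact triangularizers,

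$$\alpha=\min\{\|X\|:\ X=-X^\top,\ U=U_\circ e^{X}\text{ for an exact triangularizer }U_\circ\}.$$

Let $\hat\tau$ be the matrix of the quadratic form $X\mapsto N^{-1}\sum_n\|\mathrm{low}[U^\top\hat M_nU,X]\|^2$ in an orthonormal basis of the skew-symmetric matrices. Theorem 1 of [4] states that

$$\alpha\le\beta+O(\alpha^2),\qquad\text{where}\quad \beta=\frac{\sqrt{\mathcal L(U)}+\sigma}{s},\quad s=\sqrt{\lambda_{\min}(\hat\tau)}. \tag{2}$$

This leaves two questions open. First, (2) does not certify any given $U$: the remainder has no explicit constant, and even with one it would not exclude large values of $\alpha$. Second, the experiments in [4] show that under random noise the error concentrates as $N$ grows, an effect that (2) misses.

For a single matrix, finite perturbation bounds are known for the Schur form [12] and for invariant subspaces [10]. The usual fixed-point arguments do not carry over directly to $N>1$, where the triangularization equations are overdetermined. The joint bounds in [5], including those for stationary points of $\mathcal L$, are again of first order. Among related problems, Cai and Li [3] bound the error of joint block diagonalization by congruence. Khouja, Mourrain and Yakoubsohn [11] certify a Newton-type iteration for exactly commuting matrices, with a test that involves the size of the eigenvalues as well as their gaps. The analyses in [6, 7] concern the residuals and joint eigenvalues produced by particular randomized algorithms.

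**Contributions.** We replace the remainder in (2) by $25\hat\kappa^2\beta\alpha$, with $\hat\kappa$ observable (Theorems 1 and 2). The resulting inequality is linear in $\alpha$, so it can be solved without knowing in advance that $U$ is near an exact triangularizer. We then sharpen the leading term, and obtain concentration in $N$ under independent zero-mean noise of unknown distribution (Theorem 3). Both improvements come with matching lower bounds (Theorems 4 and 5). The proofs borrow the eigenvalue matching arguments of Hoffman and Wielandt [8] and Kahan [9].

**Notation.** A symbol without the index $n$, such as $M$ or $\Lambda$, denotes the whole $N$-tuple. Operations act on tuples termwise, and $\langle A,A'\rangle=N^{-1}\sum_n\mathrm{tr}(A_n^\top A'_n)$, with norm $\|A\|$. We write $\|\cdot\|_2$ for the spectral norm, $\mathrm{cond}$ for the spectral condition number, $\mathrm{off}$ for the off-diagonal part, and $E_{ij}$ for the matrix units. For a diagonal tuple $D$, the vector $D^i\in\mathbb R^N$ collects the $i$th diagonal entries, and $\gamma(D)=\min_{i\ne j}|D^i-D^j|$, where $|v|^2=N^{-1}\sum_nv_n^2$. For skew-symmetric $X$ we set

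$$J_AX=\mathrm{low}[A,X],\qquad s(A)=\min_{\|X\|=1}\|J_AX\|.$$

The number $\kappa$ is the least value of $\mathrm{cond}(V)$ over all $V$ that diagonalize $M$. Given $U$, we write

$$B=U^\top MU,\qquad \hat B=U^\top\hat MU,\qquad r=\|\mathrm{low}\,B\|,\qquad \varepsilon=\sqrt{\mathcal L(U)}+\sigma .$$

Thus $s=s(\hat B)$, $\beta=\varepsilon/s$, and $r\le\varepsilon$. The symbols $\asymp$ and $\gtrsim$ hide absolute constants.

## 2 Finite perturbations of joint triangularizers

The ground-truth matrices become symmetric after a common change of basis. We measure how ill-conditioned such a change must be, given the data, by letting $\hat\kappa^2$ be the least $q$ for which there are a symmetric matrix $P$ and matrices $Y_n$ with

$$I\preceq P\preceq qI,\qquad P\hat M_n-Y_n\ \text{ symmetric for all }n,\qquad \frac1N\sum_n\mathrm{tr}(Y_n^\top P^{-1}Y_n)\le q\sigma^2. \tag{3}$$

Taking Schur complements in the last constraint makes this a semidefinite program, of the kind commonly used to minimize condition numbers [2]. It does not involve $U$.

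**Theorem 1.** *In the model (1), every $U\in\mathbb O(d)$ with $s>0$ satisfies*

$$\alpha\le\beta+10\kappa^2\beta\,\alpha\qquad\text{and}\qquad\alpha\le\beta+25\hat\kappa^2\beta\,\alpha. \tag{4}$$

*In particular, if the observable test $25\hat\kappa^2\beta<1$ is passed, then*

$$\alpha\le\frac{\beta}{1-25\hat\kappa^2\beta}.$$

The proof constructs a nearby exact triangularizer explicitly. It uses four elementary facts.

**Lemma 1.** *Let $S$ be an invertible upper triangular matrix and $D$ a diagonal tuple.*

*(a) $\|J_AX-J_{A'}X\|\le\sqrt2\,\|A-A'\|\,\|X\|$, and hence $|s(A)-s(A')|\le\sqrt2\,\|A-A'\|$.*

*(b) $\|\mathrm{low}(SAS^{-1})\|\le\mathrm{cond}(S)\,\|\mathrm{low}\,A\|$.*

*(c) If $C$ is an upper triangular tuple, then $s(SCS^{-1})\ge s(C)/\mathrm{cond}(S)^2$. Moreover, $\gamma(D)\ge\sqrt2\,s(S^{-1}DS)$, with equality when $S=I$.*

*(d) If $Q$ is orthogonal, some common reordering $\Lambda'$ of the diagonal entries of $\Lambda$ satisfies $\|\Lambda'-D\|\le\|Q\Lambda-DQ\|$.*

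*Proof.* Part (a) follows from $\|X\|_2\le\|X\|/\sqrt2$, which holds for skew-symmetric $X$. Part (b) follows from $\mathrm{low}(SAS^{-1})=\mathrm{low}(S\,\mathrm{low}(A)S^{-1})$, an identity also used in [4].

For (c), any matrix $Y$ differs from $X=\mathrm{low}\,Y-(\mathrm{low}\,Y)^\top$ by an upper triangular matrix. Hence $\mathrm{low}[C,Y]=J_CX$, and

$$\sqrt2\,s(C)=\min_{\mathrm{low}\,Y\ne0}\frac{\|\mathrm{low}[C,Y]\|}{\|\mathrm{low}\,Y\|}. \tag{5}$$

Applying (b) to the numerator and the denominator gives the first claim. For $C=S^{-1}DS$ and $i>j$, the matrix $Y=S^{-1}E_{ij}S$ is not upper triangular and gives the ratio $|D^i-D^j|$. For $S=I$, the squared ratio is always a weighted average of these squared gaps.

Part (d) is the argument of [8]. We have $\|Q\Lambda-DQ\|^2=\sum_{i,j}Q_{ij}^2|\Lambda^j-D^i|^2$, and the doubly stochastic matrix $(Q_{ij}^2)$ is an average of permutation matrices. $\square$

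*Proof of Theorem 1.* **Step 1: an exact similarity.** This step holds for every $U$. Choose $V$ with $\mathrm{cond}(V)=\kappa$ and take a QR factorization $V^{-1}U=Q^\top S$. Then $\mathrm{cond}(S)=\kappa$, and the tuple

$$A=SBS^{-1}=Q\Lambda Q^\top$$

is symmetric. Lemma 1(b) therefore gives $\|\mathrm{off}\,A\|\le\sqrt2\,\kappa r$.

Permuting the columns of $V$, or changing their signs, acts in the same way on the columns of $Q$ and leaves $A$ and $S$ unchanged. By Lemma 1(d) with $D=\mathrm{diag}\,A$, we may thus assume that $\|\Lambda-\mathrm{diag}\,A\|\le\|\mathrm{off}\,A\|$ and that all $Q_{ii}\ge0$. Then

$$\gamma(\Lambda)\,\|\mathrm{off}\,Q\|\le\|Q\Lambda-\Lambda Q\|=\|A-\Lambda\|\le\sqrt2\,\|\mathrm{off}\,A\|\le2\kappa r,$$

$$\|Q-I\|^2=2\sum_i(1-Q_{ii})\le2\sum_i(1-Q_{ii}^2)=2\|\mathrm{off}\,Q\|^2.$$

Put $C=S^{-1}\Lambda S$, $Z=S^{-1}QS$, and $h=2\kappa^2r$. The tuple $C$ is upper triangular, and

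$$BZ=ZC,\qquad\|B-C\|\le h,\qquad\gamma(\Lambda)\,\|Z^{\pm1}-I\|\le\sqrt2\,h. \tag{6}$$

**Step 2: the lower part of $Z$.** Let $u=\kappa^2\beta$. The first inequality in (4) is trivial if $10u\ge1$, so assume that $s'=s(1-10u)>0$. We have $\sigma\le us$ and $h\le2us$, and Lemma 1(a) gives $s(C)\ge s-\sqrt2(\sigma+h)$. Hence

$$s(C)-(2+1/\sqrt2)\,h\ \ge\ s\big(1-(4+4\sqrt2)u\big)\ \ge\ s'. \tag{7}$$

In particular $z=h/s(C)<1/2$. By (6) and Lemma 1(c), $\|Z-I\|\le z$.

Let $L=\mathrm{low}\,Z$ and $X=L-L^\top$. Write $B-C=\mathrm{low}\,B+G$, where $G$ is upper triangular and $\|G\|\le h$. The strictly lower part of the identity $(B-C)Z+[C,Z]=0$ reads

$$\mathrm{low}\,B+J_CX=-\mathrm{low}\big(\mathrm{low}(B)(Z-I)\big)-\mathrm{low}(GL).$$

It follows that

$$\|\mathrm{low}\,B+J_CX\|\le zr+h\|X\|/\sqrt2, \tag{8}$$

and so $s(C)(1-z/\sqrt2)\|X\|\le(1+z)r$. Using $1+z\le(1-z)^{-1}$ and (7), we obtain

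$$\frac{\|X\|}{1-z}\le\frac{r}{s(C)(1-z)^2(1-z/\sqrt2)}\le\frac{r}{s(C)-(2+1/\sqrt2)h}\le\frac r{s'}. \tag{9}$$

**Step 3: orthogonalization.** For $t\in[0,1]$ let $Z_t=Z-(1-t)L$. Since $\|Z_t-I\|\le z$, the QR factorization $Z_t=Q_tS_t$ with positive diagonal in $S_t$ is smooth in $t$, and $\|S_t^{-1}\|_2\le(1-z)^{-1}$.

The matrix $Z_0$ is upper triangular with positive diagonal, so $Q_0=I$. By (6), $Q_1^\top BQ_1=S_1CS_1^{-1}$, so $UQ_1$ is an exact triangularizer. Differentiating the factorization gives

$$Q_t^\top LS_t^{-1}=Q_t^\top\dot Q_t+\dot S_tS_t^{-1},$$

where the first term on the right is skew-symmetric and the second is upper triangular. Therefore

$$\|\dot Q_t\|=\sqrt2\,\|\mathrm{low}(Q_t^\top LS_t^{-1})\|\le\frac{\|X\|}{1-z}.$$

The length of the path $UQ_t$ bounds the geodesic distance, so (9) yields

$$\alpha\le r/s'. \tag{10}$$

Since $r\le\varepsilon$, this is the first inequality in (4). The second is trivial if $25\hat\kappa^2\beta\ge1$, and otherwise follows from the first and Theorem 2(a) below. $\square$

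The next result shows that the test in Theorem 1 also certifies the unobserved condition number, and that the test is passed once the noise and the residual are small. Let $s_\circ$ be the minimum of $s(U_\circ^\top MU_\circ)$ over all exact triangularizers. Step 1 with $U=U_\circ$ gives $B=C$, so Lemma 1(c) implies

$$\frac{\gamma(\Lambda)}{\sqrt2\,\kappa^2}\le s_\circ\le\frac{\gamma(\Lambda)}{\sqrt2}. \tag{11}$$

The left inequality is the estimate in Theorem 2 of [4].

**Theorem 2.** *(a) One always has $\hat\kappa\le\kappa$. If $q$ is feasible in (3) and $25q\beta\le1$ for some $U$, then $\kappa^2\le2q$.*

*(b) If $s_\circ>0$ and $100\kappa^2\varepsilon\le s_\circ$, then $s\ge0.88\,s_\circ$ and $\hat\kappa^2\beta\le\kappa^2\beta\le1/88$.*

The proof is in Appendix A. By part (a), any feasible $q$ can stand in for $\hat\kappa^2$ in (4), so (3) need not be solved to optimality.

We now turn to the leading term. Let $\Pi$ be the orthogonal projector onto the range of $J_{\hat B}$, and define the observable quantity

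$$g=\|\Pi\,\mathrm{low}\,\hat B\|\le\sqrt{\mathcal L(U)}.$$

The derivative of $\mathcal L(Ue^{tX})$ at $t=0$ is $2\langle\mathrm{low}\,\hat B,J_{\hat B}X\rangle$, so $g$ vanishes at every stationary point of $\mathcal L$.

**Theorem 3.** *There is a number $\xi\in[0,1]$, depending on $M$ and $R$ but not on $U$, such that every $U$ with $s>0$ satisfies*

$$\alpha\le\frac{g+\sigma\xi}{s}+\frac{4\sigma\sqrt{\mathcal L(U)}}{s^2}+17\kappa^2\beta\,\alpha. \tag{12}$$

*The same holds with $34\hat\kappa^2$ in place of $17\kappa^2$. If the $R_n$ are independent with mean zero, then $\mathbb E\,\xi^2\le(d-1)/N$ and, for $0<\delta<1$, with probability at least $1-\delta$,*

$$\xi\le\frac{\sqrt{d-1}+\sqrt{8\log(1/\delta)}}{\sqrt N}. \tag{13}$$

The proof is in Appendix B. The event (13) does not involve $U$, so the bound applies to the output of any algorithm run on the same data. For arbitrary noise one may replace $\xi$ by $1$. This already removes the residual from the first-order term at stationary points.

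## 3 Tightness

We assess the bounds on explicit families of problems. The coefficient of $\beta$ in (4) cannot be lowered: for $N=1$, $\hat M_1=\mathrm{diag}(0,1)$, $M_1=\hat M_1-\sigma E_{21}$, and $U=I$, one has $\beta=\sqrt2\,\sigma$ and $\alpha=\sqrt2\arctan\sigma$. The remainder is also of the correct order.

**Theorem 4.** *There is an absolute constant $K_0$ such that, for all $t\ge1$ and $K\ge K_0t^2$, some instance of (1) with $d=6$, $N=2$, and $U=I$ has*

$$\mathcal L(U)=0,\qquad\kappa\asymp K,\qquad\kappa^2\beta\asymp t,\qquad\alpha\gtrsim t\beta.$$

The construction is in Appendix C. It shows that $\alpha/\beta$ can be unbounded as soon as $\kappa^2\beta$ is, even at a global minimizer of $\mathcal L$ with arbitrarily small $\beta$. Fixing a large $t$ and letting $K\to\infty$ rules out every bound of the form $\alpha\le c\beta+c\kappa^a\beta(\alpha+\beta)$ with $a<2$. Since $\hat\kappa\le\kappa$, the same is true for $\hat\kappa$.

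The second term in (12) does not decay with $N$. No estimator can avoid a term of this size.

**Theorem 5.** *Let $N\ge d\ge2$, $K\ge1$, and $0<\sigma\le1/(200K^2)$. Consider all instances of (1) with $\kappa\le K$, $s_\circ\ge1$, and independent zero-mean $R_n$, not necessarily identically distributed. Then*

$$\inf_{U}\ \sup\ \mathbb E\,\alpha\ \asymp\ \sigma\sqrt{d/N}+\sigma^2,$$

*where the infimum is over all estimators $U=U(\hat M)$ and the supremum is over these instances. A global minimizer of $\mathcal L$ satisfies $\mathbb E\,\alpha\le2\sigma\sqrt{d/N}+7\sigma^2$, and so does any stationary point with $\mathcal L(U)\le\sigma^2$.*

The proof is in Appendix D. The $\sigma^2$ term is an incidental parameter effect in the sense of Neyman and Scott [13], since each new matrix brings new unknown eigenvalues. A similar nonvanishing error was found in [15] for spectral estimators of a shared subspace.

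## 4 Conclusions

The first-order estimate of [4] becomes a rigorous, computable certificate after division by $1-25\hat\kappa^2\beta$, and the range $\kappa^2\beta=O(1)$ in which it applies cannot be enlarged. Under independent zero-mean noise, a refined certificate captures the gain from many matrices and attains the minimax rate. We have not optimized the numerical constants in the remainders. It would be useful to know which further assumptions on the noise allow an a posteriori bound without the $\sigma^2$ term.

## A Proof of Theorem 2

**(a)** Choose $V$ with $\mathrm{cond}(V)=\kappa$ and $\|V\|_2=1$, and put $P=V^{-\top}V^{-1}$ and $Y_n=\sigma PR_n$. Then $I\preceq P\preceq\kappa^2I$, the matrix $P\hat M_n-Y_n=V^{-\top}\Lambda_nV^{-1}$ is symmetric, and $\mathrm{tr}(Y_n^\top P^{-1}Y_n)\le\kappa^2\sigma^2$. Hence $\hat\kappa\le\kappa$.

Now let $(q,P,Y)$ be feasible with $25q\beta\le1$. Put $k=\sqrt q$ and $w=(2+\sqrt2)q\beta<0.137$. Take a Cholesky factorization $U^\top PU=S^\top S$, so that $S$ is upper triangular with singular values in $[1,k]$. By (3), the tuple

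$$\hat A=S\hat BS^{-1}=S^{-\top}U^\top P\hat MUS^{-1}$$

differs from a symmetric tuple $\Sigma$ by $S^{-\top}U^\top YUS^{-1}$, whose norm is at most $k\sigma$.

By Lemma 1(b), $\|\mathrm{low}\,\Sigma\|\le k\varepsilon$. With $D=\mathrm{diag}\,\Sigma$, it follows that $\|\hat A-D\|\le(1+\sqrt2)k\varepsilon$. The tuple $A=SBS^{-1}$ is within $k\sigma$ of $\hat A$, so

$$\|A-D\|\le ws,\qquad\|\hat B-S^{-1}DS\|\le ws/\sqrt2.$$

The second inequality and Lemma 1(a, c) give $\gamma(D)\ge\sqrt2(1-w)s$.

We next match $\Lambda$ with $D$, adapting an argument of Kahan [9]. Let $Q$ be orthogonal with $Q^\top AQ$ upper triangular and with diagonal $\Lambda$. The symmetric tuple $Q^\top DQ-\Lambda$ agrees with $Q^\top(D-A)Q$ on and below the diagonal, so its norm is at most $\sqrt2\,ws$. By Lemma 1(d), we may reorder $\Lambda$ so that $\|\Lambda-D\|\le\sqrt2\,ws$. Then

$$|D^i-\Lambda^j|\ge\sqrt2(1-2w)s\qquad\text{for all }i\ne j.$$

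Let $W$ be invertible with $AW=W\Lambda$, and put $\theta=w/(\sqrt2(1-2w))<1/7$. The $j$th column of the identity $DW-W\Lambda=(D-A)W$ gives $\sum_{i\ne j}W_{ij}^2\le\theta^2\sum_iW_{ij}^2$. Thus $W_{jj}\ne0$, and we rescale the columns so that $W_{jj}=1$. The whole identity now gives

$$\|W-I\|\le\theta\|W\|_2\le\theta(1+\|W-I\|).$$

Hence $\|W-I\|\le1/6$ and $\mathrm{cond}(W)\le7/5$. Since $US^{-1}W$ diagonalizes $M$, we conclude that $\kappa^2\le(7/5)^2q\le2q$.

**(b)** We use the objects constructed in Step 1 of the proof of Theorem 1. By (6) and (11), $\|Z^{\pm1}-I\|\le h/s_\circ\le0.02$. If $Z=Q_1S_1$ is a QR factorization, then $\mathrm{cond}(S_1)\le1.02^2$, and $S_1CS_1^{-1}=(UQ_1)^\top M(UQ_1)$ is upper triangular. Lemma 1(a, c) gives

$$s\ge s(C)-\sqrt2(\sigma+h)\ge\big(1.02^{-4}-0.03\sqrt2\big)s_\circ\ge0.88\,s_\circ.$$

It follows that $\kappa^2\beta=\kappa^2\varepsilon/s\le1/88$. $\square$

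## B Proof of Theorem 3

Let $\Theta$ be the orthogonal projector of $\mathbb R^N$ onto the span of the vectors $\Lambda^i-\Lambda^1$. Its rank is at most $d-1$. Let it act on tuples by $(\Theta R)_n=\sum_m\Theta_{nm}R_m$, and set $\xi=\|\Theta R\|\le1$. For every $U$,

$$\mathrm{low}\,B_n=\sum_{i=2}^d(\Lambda^i-\Lambda^1)_n\ \mathrm{low}(U^\top VE_{ii}V^{-1}U).$$

Hence $\Theta\,\mathrm{low}\,B=\mathrm{low}\,B$, and

$$r^2=\langle\mathrm{low}\,B,\mathrm{low}\,\hat B\rangle-\sigma\langle\mathrm{low}\,B,U^\top(\Theta R)U\rangle\le\langle\mathrm{low}\,B,\mathrm{low}\,\hat B\rangle+\sigma\xi r. \tag{14}$$

We keep the notation of the proof of Theorem 1. We may assume that $17u<1$ and $r>0$, since otherwise (12) is trivial. By (7) and (9), $z\le h/s'$ and $\|X\|\le r/s'$. Then (8) and Lemma 1(a) give

$$\|(I-\Pi)\,\mathrm{low}\,B\|\le\|\mathrm{low}\,B+J_{\hat B}X\|\le zr+\Big(\frac h{\sqrt2}+\sqrt2(h+\sigma)\Big)\|X\|\le\frac r{s'}\big(7\kappa^2r+\sqrt2\,\sigma\big).$$

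Split the last inner product in (14) along $\Pi$ and $I-\Pi$, and divide by $r$:

$$r\le g+\sigma\xi+\frac{\sqrt{\mathcal L(U)}}{s'}\big(7\kappa^2r+\sqrt2\,\sigma\big).$$

Since $\kappa^2\sqrt{\mathcal L(U)}\le us$ and $s'\ge7s/17$, this implies

$$s(1-17u)\,\frac r{s'}\le g+\sigma\xi+\frac{4\sigma\sqrt{\mathcal L(U)}}s.$$

Together with (10), this proves (12). The version with $34\hat\kappa^2$ is trivial if $34\hat\kappa^2\beta\ge1$, and otherwise follows from Theorem 2(a).

For independent zero-mean noise,

$$N\,\mathbb E\,\xi^2=\sum_n\Theta_{nn}\,\mathbb E\|R_n\|^2\le d-1.$$

For the tail we use the following inequality [1, Theorem 6.7]. Let $F$ be a function of independent variables, and let $F_n$ be its infimum over the $n$th variable. If $\sum_n(F-F_n)^2\le v$ almost surely, then $\Pr(F>\mathbb EF+t)\le e^{-t^2/(2v)}$.

Here $F=\sqrt N\xi$ is the maximum of $\sum_n\mathrm{tr}(W_n^\top R_n)$ over tuples with $\Theta W=W$ and $\sum_n\|W_n\|^2\le1$. A maximizing $W$ shows that $F-F_n\le2\|W_n\|$. Thus $v=4$ is admissible, and (13) follows. $\square$

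## C Proof of Theorem 4

Put $H=K^3$, $\eta=t/K^2$, and $\mu=(H+1,H,1,2,0,-H)$. The observed matrices are

$$\hat M_1=\mathrm{diag}(\mu)+KH(E_{14}+E_{25}+E_{36}),\qquad\hat M_2=E_{22}+KE_{25}.$$

Both are upper triangular, so $\mathcal L(I)=0$.

**The value of $s$.** Let $L$ be strictly lower triangular, and suppose that $y=\mathrm{low}[\hat M_1,L]$ and $y'=\mathrm{low}[\hat M_2,L]$ have norm at most $1$. Omitting terms with an index outside $\{1,\dots,6\}$, we have for $i>j$

$$y_{ij}=(\mu_i-\mu_j)L_{ij}+KH(L_{i+3,j}-L_{i,j-3}).$$

We bound the entries of $L$ in turn.

- The equations with $j\le3<i$ show that these nine entries are $O(1)$, and that $L_{51},L_{61},L_{62}=O(1/H)$.
- The equations for $y_{31},y_{32},y_{64},y_{65}$ then give $L_{31},L_{32},L_{64},L_{65}=O(K/H)$.
- From $y'_{21}=L_{21}+KL_{51}$ we get $L_{21}=O(1)$.
- From $y_{21}+y_{54}=-L_{21}-2L_{54}$ we get $L_{54}=O(1)$.

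By (5), $s\gtrsim1$. The choice $L=E_{53}$ shows that $s\le1$.

**The ground truth.** Let $M_1=\hat M_1+\eta(E_{53}+E_{61})$. In the coordinate order $(2,5,3,6,1,4)$ this matrix is upper bidiagonal, with diagonal $(H,0,1,-H,H+1,2)$ and superdiagonal $(KH,\eta,KH,\eta,KH)$. Its eigenvalues are therefore real and distinct.

Substitution gives its left and right eigenvectors, normalized so that $w^\top v=1$. The table lists the absolute values of their entries in the same coordinate order, up to factors bounded above and below by absolute constants.

| Eigenvalue | Left eigenvector $w$ | Right eigenvector $v$ |
|---|---|---|
| $H$ | $(1,\,K,\,K\eta/H,\,K^2\eta/H,\,K^2\eta^2/H,\,K^3\eta^2/H)$ | $(1,0,0,0,0,0)$ |
| $0$ | $(0,\,1,\,\eta,\,K\eta,\,K\eta^2/H,\,K^2\eta^2)$ | $(K,1,0,0,0,0)$ |
| $1$ | $(0,\,0,\,1,\,K,\,K\eta/H,\,K^2\eta)$ | $(K\eta,\,\eta,\,1,0,0,0)$ |
| $-H$ | $(0,0,0,\,1,\,\eta/H,\,K\eta/H)$ | $(K^2\eta/H,\,K\eta/H,\,K,\,1,0,0)$ |
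| $H+1$ | $(0,0,0,0,1,K)$ | $(K^2\eta^2/H,\,K\eta^2/H^2,\,K\eta/H,\,\eta/H,\,1,\,0)$ |
| $2$ | $(0,0,0,0,0,1)$ | $(K^3\eta^2,\,K^2\eta^2,\,K^2\eta,\,K\eta/H,\,K,\,1)$ |

Let $M_2=vw^\top$ be the spectral projector of $M_1$ for the eigenvalue $H$. Here $v=e_2$, and the first two listed entries of $w$ are exactly $1$ and $K$. Hence $\|M_2-\hat M_2\|=O(\eta/K)$, and for large $K_0$ the model (1) holds with $\sigma=\sqrt2\,\eta$. In particular $\beta\asymp\eta$.

Since $K\eta\le1$, every row of the table has $\|v\|\|w\|\asymp K$. Each such product is a lower bound on $\kappa$, and the eigenvector matrix with unit columns has condition number $O(K)$. Thus $\kappa\asymp K$ and $\kappa^2\beta\asymp t$.

**The error.** Let $U_\circ$ be an exact triangularizer attaining $\alpha$. Its last two columns span an invariant subspace of $M_1^\top$, which contains two of the six left eigenvectors. Every unit vector in this subspace lies within $\|U_\circ-I\|\le\alpha$ of $\mathrm{span}(e_5,e_6)$.

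By the table, the normalized left eigenvectors for $H$, $1$, $H+1$, and $2$ are at distance $\gtrsim1/K$ from that plane. The one for $0$ is at distance $\gtrsim K^2\eta^2=t\eta$. At least one of these five lies in the subspace, and $t\eta\le1/K$. Hence $\alpha\gtrsim t\eta\asymp t\beta$. $\square$

## D Proof of Theorem 5

**Upper bound.** A global minimizer is stationary and satisfies $\mathcal L(U)\le\mathcal L(U_\circ)\le\sigma^2$. At any stationary point with $\mathcal L(U)\le\sigma^2$ we have $g=0$ and $\varepsilon\le2\sigma$. Theorem 2(b) gives $s\ge0.88$ and $\kappa^2\beta\le1/88$. Then (12) yields $\alpha\le2\sigma\xi+7\sigma^2$, and $\mathbb E\,\xi\le\sqrt{d/N}$.

For the lower bound it suffices to treat the two terms separately. Both constructions use symmetric matrices. For these, $\kappa=1$, $s_\circ=\gamma(\Lambda)/\sqrt2$, and the exact triangularizers are the orthonormal joint eigenbases. We also use that $\alpha$ is at least the Frobenius distance from $U$ to the set of exact triangularizers.

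**The term $\sigma\sqrt{d/N}$.** We follow Assouad's method (see [14]). Put

$$p=\lfloor d/2\rfloor,\qquad m=\lfloor N/p\rfloor,\qquad a=\sqrt{2N/m},\qquad b=\frac{\sigma}{6\sqrt{2N}},$$

and choose disjoint sets $G_1,\dots,G_p\subset\{1,\dots,N\}$ of size $m$. Given $\omega\in\{\pm1\}^p$ and $n\in G_k$, let $M_n$ vanish outside its $k$th diagonal $2\times2$ block, where it equals

$$a\begin{pmatrix}\sqrt{1-b^2}&\omega_kb\\ \omega_kb&-\sqrt{1-b^2}\end{pmatrix}.$$

All remaining matrices are zero and noiseless. Then $\gamma(\Lambda)\ge a\sqrt{m/N}=\sqrt2$, so $s_\circ\ge1$.

For $n\in G_k$, obtain $\hat M_n$ by replacing both off-diagonal entries of the block by $\sigma\zeta_n/3$, where the $\zeta_n$ are independent signs with mean $\omega_k\mu$ and $\mu=1/(2\sqrt m)$. The noise has mean zero and norm at most $\sigma$.

Changing one $\omega_k$ changes the law of the data by a Kullback–Leibler divergence of

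$$m\mu\log\frac{1+\mu}{1-\mu}\le\frac83m\mu^2=\frac23.$$

By Pinsker's inequality, the total variation distance is at most $1/\sqrt3$. For uniformly random $\omega$, any estimate of $\omega_k$ is therefore wrong with probability at least $1/5$.

If $\omega$ and $\omega'$ differ in $\ell$ coordinates, their sets of exact triangularizers are at Frobenius distance at least $b\sqrt{2\ell}$. Indeed, each of the $2\ell$ affected unit eigenvectors is at distance at least $b$ from every joint eigenvector of the other family.

Given an estimator $U$, let $\hat\omega$ index the nearest such set, and let $\ell$ count the errors of $\hat\omega$. Then $2\alpha\ge b\sqrt{2\ell}\ge b\ell\sqrt{2/p}$ and $\mathbb E\,\ell\ge p/5$. Hence $\mathbb E\,\alpha\gtrsim b\sqrt p\asymp\sigma\sqrt{d/N}$.

**The term $\sigma^2$.** We construct one law for the data that admits two different explanations. Identify a point $(x,y)\in\mathbb R^2$ with the matrix

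$$\begin{pmatrix}x&y\\y&-x\end{pmatrix}\oplus\mathrm{diag}(30,40,\dots,10d),$$

where the second summand is absent if $d=2$. This identification multiplies distances by $\sqrt2$. Points on a common line through the origin give jointly diagonalizable matrices.

Put $\rho=\sigma/4$, $m=\lceil3/\rho\rceil$, and $\varphi=(m+1)^{-2}\asymp\sigma^2$. Let the observations $(x_n,y_n)$ be independent and uniform on the points $\rho(k,\pm1)$ with integer $|k|\le m$.

In the first explanation, $M_n=(x_n,0)$. Given these matrices, the noise terms are independent, with mean zero and norm at most $\sigma$.

For the second, let $\delta_k^\pm$ be the unit mass at $\rho(k,\pm1)$, and put

$$c_k^\pm=1\mp\varphi k,\qquad f_k=\varphi\big(m(m+1)-k(k+1)\big).$$

Then $f_{-m-1}=f_m=0$, and for $|k|\le m$ we have $0\le f_k\le c_k^+$ and $c_k^+-f_k+f_{k-1}=c_k^-$. Consequently

$$\sum_k(\delta_k^++\delta_k^-)=\sum_k(c_k^+-f_k)\Big(\frac{\delta_k^+}{c_k^+}+\frac{\delta_k^-}{c_k^-}\Big)+\sum_{k<m}f_k\Big(\frac{\delta_k^+}{c_k^+}+\frac{\delta_{k+1}^-}{c_{k+1}^-}\Big).$$

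The function $y-\varphi x$ equals $\pm\rho c_k^\pm$ at $\rho(k,\pm1)$. So the law of one observation is a mixture of two-point laws, each with its mean on the line $y=\varphi x$ and with support of diameter at most $\sqrt5\,\rho$.

Draw a mixture component independently for each $n$, and let $M_n$ be its mean. Given the components, the noise terms are again independent, with mean zero and norm at most $\sqrt{10}\,\rho\le\sigma$.

The average $N^{-1}\sum_nx_n^2$ lies in $[0,m^2\rho^2]$ and has expectation at least $m^2\rho^2/3$. With probability at least $1/5$ it is therefore at least $m^2\rho^2/6\ge3/2$. In both explanations the first coordinate of $M_n$ is within $\rho$ of $x_n$. On this event, both ground truths thus have $\gamma(\Lambda)\ge2$ and belong to the class in the theorem.

Their eigenbases differ by a rotation through the angle $\frac12\arctan\varphi\asymp\sigma^2$. On the same event, the errors of any estimator under the two explanations therefore sum to $\gtrsim\sigma^2$. The expectation of each error over this event is at most the worst-case risk, as one sees by conditioning on the $x_n$ or on the mixture components, respectively. Hence the worst-case risk is $\gtrsim\sigma^2$. $\square$
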